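# Filling Large Random Zero-One Knapsacks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the probability that a knapsack cannot be filled exactly, when its $n$ weights are drawn independently and uniformly from $\{1,\dots,R\}$ and its capacity is half their sum, rounded down. For even $R$ with $4\le R\le 2^n/n^C$, where $C$ is an absolute constant, this probability is asymptotic to $2^{-n-1}$. We also find the second term, and the corresponding formula for odd $R$. The range of $R$ is best possible apart from the value of $C$.

The result follows from a more general one. For every $K$ there are $Q$ and $C$ such that, for large $n$ and $R\le 2^n/n^C$, all but a fraction $K^{-n}$ of the weight vectors have the following property: a capacity within $R\sqrt n$ of half the total weight can be filled if and only if it can be filled modulo $Q$. The proof uses moments of order proportional to $n/\log n$, controlled through a bound on the rank of random 0-1 matrices.

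## 1. Introduction

Our subject is the value-independent knapsack problem

$$\text{(KP)}\qquad \max\{ax \mid ax\le a_0,\ x\in\{0,1\}^n\},$$

where $a\in\{1,\dots,R\}^n$. We write $s=\sum_i a_i$ and take $a_0=\lfloor s/2\rfloor$. Unless stated otherwise, $a$ is uniformly distributed. An integer capacity $b$ can be *filled* if

$$ax=b,\qquad x\in\{0,1\}^n \tag{1}$$

has a solution. For every modulus $q$, a necessary condition is the solvability of

$$ax\equiv b \pmod q,\qquad x\in\{0,1\}^n. \tag{2}$$

Balas and Zemel [1, section 4] gave an exchange heuristic for filling a knapsack. They observed that for a fixed range of weights its failure probability falls exponentially with the number of variables. Their estimate is informative when $R=O(n^2)$. We ask how far this phenomenon extends. What is the smallest failure probability that any method can have, and how large may $R$ be before it ceases to be exponentially small? The smallest failure probability is the probability $P(n,R)$ that $a_0$ cannot be filled at all.

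The closest earlier result is that of Borgs, Chayes and Pittel [2]. They proved that $P(n,R)\to0$ if $R\sqrt n/2^n\to0$, and that $P(n,R)\to1$ if $R\sqrt n/2^n\to\infty$. They also found the typical number of solutions. For other coefficient sets and for several constraints, see [5] and [3]. A second-moment argument by itself bounds the failure probability by roughly the reciprocal of the expected number of solutions, which for $R=2^n/n^C$ is only a power of $1/n$. Lueker [10] obtained exponentially small bounds for real weights, without sharp exponents. For distinct weights with $R$ at most about $n^2$, divisibility is known to be the only obstacle to filling central capacities [7], [4].

We show that divisibility accounts for the failures, to every exponential order, until $R$ is within a polynomial factor of the threshold in [2]. Given $K$, there are $Q$ and $C$ such that for large $n$ and $R\le2^n/n^C$, except with probability $K^{-n}$, equation (1) and congruence (2) with $q=Q$ are solvable for the same capacities $b$ with $|b-s/2|\le R\sqrt n$ (Theorem 1). As a consequence, for an absolute constant $C$ and all multiples $R$ of 6 up to $2^n/n^C$,

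$$P(n,R)=2^{-n-1}+\left(n+\tfrac12\right)3^{-n}+O(n^2 4^{-n}). \tag{3}$$

Theorem 2 gives the formula for every $R\ge4$ in this range. Thus an instance that cannot be filled almost always consists entirely of even weights, even when a typical instance has only polynomially many solutions.

The argument has three parts. The first is an elementary procedure that solves (2) and shows why it fails when it does (see section 2).

The second is a bound on the probability that a random 0-1 matrix has a given rank and that each of its rows depends on the others (see section 3). Its essential feature is that it loses only a factor $5^n$, although the rank deficiency may be of order $n/\log n$.

The third applies this bound to a high moment of the Fourier integral that counts the solutions of (1). After frequencies near rationals of small denominator are removed, only matrices of the above kind contribute to that moment (see section 4).

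Section 5 derives (3) and treats other weight ranges and capacities. Section 6 discusses the limits of the results.

Throughout, logarithms are to base 2, $e(y)=\exp(2\pi iy)$, and $\|y\|$ is the distance from $y$ to the nearest integer. We write $\mathbb T=\mathbb R/\mathbb Z$. We use the standard fact that, for linearly independent $u_1,\dots,u_r\in\mathbb Z^k$ and $\theta$ uniform on $\mathbb T^k$, the products $\theta u_1,\dots,\theta u_r$ are independent and uniform on $\mathbb T$.

## 2. The Congruence and Its Solutions

For a fixed modulus $q\ge2$, the following procedure takes $O(n)$ arithmetic operations. The set $S$ consists of residues modulo $q$.

**Procedure 1.**

0. Set $S=\{0\}$ and $J=\emptyset$.
1. For $i=1,\dots,n$: if $S+a_i\ne S$, replace $S$ by $S\cup(S+a_i)$ and add $i$ to $J$.
2. Return the largest integer $\hat b\le a_0$ whose residue is in $S$.

Once $S$ is invariant under translation by some $a_i$, it remains so, because every later set is a union of its translates. The final $S$ therefore consists of the residues of the subset sums over $J$, and it is invariant under every $a_i$ with $i\notin J$. Hence $S$ is the set of residues of all the numbers $ax$. It follows that $\hat b$ is an upper bound on the value of (KP). Also $\hat b>a_0-q$ and $|J|\le|S|-1$.

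Part (i) of the next statement goes back to Olson [12].

**Proposition 1.** *(i) If (2) is solvable, it has at least $2^{n-q+1}$ solutions.*

*(ii) If (2) is unsolvable modulo $q$ but solvable modulo every proper divisor of $q$, then at most $q-2$ weights are not divisible by $q$.*

*Proof.* (i) We have $b\in S$. By invariance, $b-\sum_{i\notin J}a_ix_i\in S$ for every choice of the variables outside $J$. Each such choice thus extends to a solution, and $|J|\le q-1$.

(ii) Now $b\notin S$, so $|J|\le q-2$. Let $d$ be the greatest common divisor of $q$ and the $a_i$ with $i\notin J$. Then $S+d=S$, so the congruence is unsolvable modulo $d$ as well. Hence $d=q$. ∥

## 3. Zero-One Matrices All of Whose Rows Are Redundant

Call a matrix *redundant* if each row lies in the real span of the other rows. Let $M$ be uniform on $\{0,1\}^{k\times n}$, and let $p_j$ be the probability that $M$ is redundant and has rank $k-j$.

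Repeating a row lowers the rank by one and has probability about $2^{-n}$, so $2^{-nj}$ is the natural scale for $p_j$. If $j$ is much smaller than $k$, repetitions cannot make every row redundant, and we should gain a further factor.

We need a form of Halász's inequality [8]. The version with disjoint bases is known (see [6]), and we include its short proof. For even $\ell\ge2$, put

$$\beta_\ell=\int_0^1\cos^\ell(\pi y)\,dy=2^{-\ell}\binom{\ell}{\ell/2}\le\min\left\{\frac12,\frac1{\sqrt{\ell+1}}\right\}.$$

Call a rational $D\times r$ matrix *$\ell$-fold* if it has $\ell$ disjoint sets of $D$ columns, each forming a nonsingular matrix.

**Proposition 2.** *If $Y$ is $\ell$-fold and $u$ is uniform on $\{0,1\}^r$, then $\Pr(Yu\in\{0,1\}^D)\le(2\beta_\ell)^D$.*

*Proof.* It suffices to show that $Yu$ takes each value with probability at most $\beta_\ell^D$. For this we may scale $Y$ to be integral.

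Let $Y_1,\dots,Y_\ell$ be the nonsingular blocks, and put $\phi_h(\theta)=\prod_y|\cos(\pi\theta y)|$, the product being over the columns $y$ of $Y_h$. By Fourier inversion and Hölder's inequality, each value has probability at most

$$\int_{\mathbb T^D}\prod_h\phi_h\le\prod_h\Big(\int_{\mathbb T^D}\phi_h^\ell\Big)^{1/\ell}=\beta_\ell^D.$$

The last step uses the independence of the columns within each block. ∥

The study of the 0-1 or $\pm1$ vectors in the span of random ones begins with Odlyzko [11], whose device of conditioning on a basis of columns is used below. For square matrices and fixed rank deficiency, the exponential rate was found in [9]. Here we need a bound that is uniform in the deficiency.

**Proposition 3.** *If $n\ge2$ and $1\le j\le k\le n/(100\log n)$, then*

$$p_j\le 5^n\,(j/k)^{n/8}\,2^{-nj}.$$

*Proof.* The hypotheses imply $n\ge100$. Put $r=k-j$. If $r=0$, then $p_j=2^{-nk}$, so assume $r\ge1$.

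Let $B$ be uniform on $\{0,1\}^{r\times n}$. If $B$ has rank $r$, define

$$\Lambda=\{y\in\mathbb R^r\mid yB\in\{0,1\}^n\};$$

otherwise put $\Lambda=\emptyset$. The vectors of $\Lambda$ are rational. Let $N=|\Lambda|$, and let $\mathcal E$ be the event that some $y\in\Lambda$ has at least $L=\lceil r/j\rceil$ nonzero components.

Suppose that $r$ specified rows of $M$ form a basis $B$ of its row space. The other rows are then $y_1B,\dots,y_jB$ with $y_h\in\Lambda$. If $M$ is redundant, the supports of the $y_h$ cover $\{1,\dots,r\}$, and so $\mathcal E$ occurs. Given $B$, each further row falls in its row space with probability $N2^{-n}$. By the Cauchy–Schwarz inequality,

$$p_j\le 2^k\,2^{-nj}\,\mathrm E[N^j1_{\mathcal E}]\le 2^k\,2^{-nj}\,(\mathrm E N^{2k})^{1/2}\Pr(\mathcal E)^{1/2}. \tag{4}$$

Both of the last two factors will be estimated from

$$\Pr(\Lambda\text{ contains the $D$ rows of an $\ell$-fold matrix})\le 2^n\big(2^r(2\beta_\ell)^{n/2}\big)^D. \tag{5}$$

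To prove (5), choose the positions of $r$ independent columns of $B$, in at most $2^n$ ways, and condition on these columns. They leave $2^r$ candidates for a member of $\Lambda$, hence at most $2^{rD}$ candidates for the matrix $Y$. Each of the remaining $n-r\ge n/2$ columns $u$ must satisfy $Yu\in\{0,1\}^D$. These columns are independent, and Proposition 2 applies to each.

*The probability of $\mathcal E$.* Note that $2L\ge k/j$. If $L\ge2$, take $D=1$ and let $\ell$ be the largest even integer not exceeding $L$. Then $2\beta_\ell\le2/\sqrt L\le(8j/k)^{1/2}$, and (5) gives

$$\Pr(\mathcal E)\le4^n(8j/k)^{n/4}\le8^n(j/k)^{n/4}. \tag{6}$$

If $L=1$, then $j/k\ge1/2$ and (6) is trivial.

*The moments of $N$.* A subspace of $\mathbb R^n$ of dimension $d$ contains at most $2^d$ zero-one vectors, since its members are determined by $d$ suitable coordinates. When $B$ has rank $r$ the map $y\mapsto yB$ is injective. So a subspace of $\mathbb R^r$ of dimension $d$ contains at most $2^d$ members of $\Lambda$.

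Suppose that $N>n^{4D}$ for an integer $D\ge1$. Choose $y_1,\dots,y_D\in\Lambda$ in turn, so that $y_h$ differs in more than $3D$ components from every vector in the span of $y_1,\dots,y_{h-1}$. This is possible. The forbidden vectors lie in at most $(r+1)^{3D}$ subspaces, each of dimension at most $4D$, and these contain at most $(r+1)^{3D}16^D\le n^{4D}$ members of $\Lambda$.

Every nontrivial combination of $y_1,\dots,y_D$ has more than $3D$ nonzero components, as one sees by considering its last nonzero coefficient. The matrix with these rows therefore retains rank $D$ after the deletion of any $3D$ or fewer columns. We can extract four disjoint bases of columns one after another, so the matrix is 4-fold. Since $2\beta_4=3/4$, (5) gives

$$\Pr(N>n^{4D})\le2^n\big(2^k(3/4)^{n/2}\big)^D.$$

We have $n^{8k}\le2^{0.08n}$, $2^k\le2^{0.01n}$ and $(3/4)^{n/2}\le2^{-0.2n}$. Therefore

$$\mathrm EN^{2k}\le n^{8k}+\sum_{D\ge1}n^{8k(D+1)}\Pr(N>n^{4D})
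\le2^{0.08n}\Big(1+2^n\sum_{D\ge1}2^{-0.11nD}\Big)\le2^{1.1n}.$$

Substituting this and (6) in (4) proves the proposition, because $2^{0.01+0.55+1.5}<5$. ∥

## 4. Counting Solutions Without Finding Them

Let $Z(a,b)$ be the number of solutions of (1). Put

$$f(y)=\frac{1+e(y)}2,\qquad F(\theta)=\prod_{i=1}^nf(a_i\theta),\qquad \sigma^2=\frac14\sum_{i=1}^na_i^2.$$

As in [2], we start from the identity

$$2^{-n}Z(a,b)=\int_{\mathbb T}F(\theta)e(-b\theta)\,d\theta. \tag{7}$$

We will use the inequality $|f(y)|=|\cos\pi y|\le\exp(-\pi^2\|y\|^2/2)$.

Fix $K\ge1$, and define

$$t=\lceil64K^2\rceil,\quad Q=t!,\quad \omega=\frac1{4Q},\quad \eta=\frac{\omega}{24t^2},\quad \delta=\eta^2,\quad \gamma=(128K)^{-8}.$$

Choose an integer $C\ge2$ with $2^{-C\gamma\delta/8}\le1/(128K)$. In this section $n$ is sufficiently large in terms of $K$, and $1\le R\le2^n/n^C$. Implied constants depend only on $K$.

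Let $k$ be the largest even integer not exceeding $\delta n/(4\log n)$, and put $H=n^k$. Then

$$\frac{\delta n}{8\log n}\le k\le\frac n{100\log n},\qquad Q\le H\le2^{\delta n/4}.$$

Divide $\mathbb T$ into three sets, none of which depends on $a$:

$$\begin{aligned}
T_1&=\{\theta\mid \|\theta-h/Q\|\le\omega/R\text{ for some integer }h\},\\
T_3&=\{\theta\mid \|d\theta\|>H/R\text{ for all }d=1,\dots,H\},\\
T_2&=\mathbb T\setminus(T_1\cup T_3).
\end{aligned}$$

The set $T_1$ consists of $Q$ disjoint arcs. Taking $d=Q$ shows that it does not meet $T_3$. The measure of $T_2$ is at most $2H^2/R$. Let $I_\nu(a,b)$ denote the part of the integral (7) over $T_\nu$. We begin with $T_3$, where section 3 is needed.

**Proposition 4.** *With probability at least $1-(2K)^{-n}$, we have $|I_3(a,b)|\le1/(nR)$ for all integers $b$ with $|b|\le nR$.*

*Proof.* For $m\in\mathbb Z$ define the Fejér weight

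$$W(m)=\frac{\pi^2}4\left(\frac{\sin(\pi m/2R)}{\pi m/2R}\right)^2,\qquad W(0)=\frac{\pi^2}4.$$

It is nonnegative and summable, and $W(m)\ge1$ for $1\le m\le R$. Its Fourier series is

$$\widehat W(y)=\sum_mW(m)e(my)=\frac{\pi^2R}2\max\{0,\,1-2R\|y\|\}\le5R.$$

Fix $b$. Since $T_3=-T_3$, the number $I_3(a,b)$ is real for every $a\in\mathbb Z^n$, so its $k$-th power is nonnegative. Let $u_1,\dots,u_n$ be the columns of a uniform $k\times n$ zero-one matrix $M$. For $\theta=(\theta_1,\dots,\theta_k)$ we have

$$\prod_{l=1}^kF(\theta_l)=\mathrm E_M\prod_{i=1}^ne(a_i\,\theta u_i).$$

Consequently

$$\begin{aligned}
\mathrm E_a\,I_3(a,b)^k&\le R^{-n}\sum_{a\in\mathbb Z^n}I_3(a,b)^k\prod_iW(a_i)\\
&=R^{-n}\,\mathrm E_M\int_{T_3^k}e\Big(-b\sum_l\theta_l\Big)\prod_i\widehat W(\theta u_i)\,d\theta\\
&\le5^n\,\mathrm E_M\operatorname{vol}\Theta(M),
\end{aligned}$$

where

$$\Theta(M)=\{\theta\in T_3^k\mid \|\theta u_i\|\le1/(2R)\text{ for all }i\}.$$

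If $M$ has rank $r$, the conditions imposed by $r$ independent columns give $\operatorname{vol}\Theta(M)\le R^{-r}$.

Moreover, $\Theta(M)$ is empty unless $M$ is redundant. Suppose that row $l$ is not in the span of the others. Then the $l$-th unit vector $\mathbf e_l$ lies in the column space of $M$. Applying Cramer's rule to a nonsingular $r\times r$ submatrix, we obtain an integer vector $v$ and an integer $d$ with

$$Mv=d\,\mathbf e_l,\qquad 1\le d\le r!\le H,\qquad \sum_i|v_i|\le r!\le H.$$

Any $\theta\in\Theta(M)$ would satisfy $\|d\theta_l\|=\|\sum_iv_i\,\theta u_i\|\le H/(2R)$, contrary to $\theta_l\in T_3$.

A redundant matrix has rank less than $k$. Proposition 3 and $R2^{-n}\le n^{-C}$ now give

$$\mathrm E_a\,I_3(a,b)^k\le5^n\sum_{j=1}^kR^{j-k}p_j\le25^nR^{-k}\sum_{j=1}^kn^{-Cj}(j/k)^{n/8}.$$

Each term of the last sum is at most $(128K)^{-n}$. For $j\le\gamma k$ this follows from the choice of $\gamma$. For $j>\gamma k$ it follows from $n^{-C\gamma k}\le2^{-C\gamma\delta n/8}$ and the choice of $C$.

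We apply Markov's inequality and sum over the $2nR+1\le2^n$ values of $b$. Since $kn^k\le2^{n/50}$, the probability of a violation is at most

$$2^n\,n^k\,25^n\,k\,(128K)^{-n}\le(2K)^{-n}.\qquad ∥$$

The set $T_2$ is small enough for a uniform bound on $F$ to suffice. The counting step in the next proof is a standard argument of Vinogradov's type.

**Proposition 5.** *With probability at least $1-2(2K)^{-n}$, we have*

$$\sigma^2\ge\frac{nR^2}{8t^2} \tag{8}$$

*and $|I_2(a,b)|\le1/(nR)$ for all integers $b$.*

*Proof.* If $G\subseteq\{1,\dots,R\}$ has at most $R/t$ elements, the probability that at least half the weights lie in $G$ is at most $2^nt^{-n/2}$. Taking $G=\{m\mid m\le R/t\}$, we see that (8) fails with probability at most $(4K)^{-n}$.

Now fix $\theta\notin T_1$, and let $G=\{m\in\{1,\dots,R\}\mid\|m\theta\|\le2\eta\}$. We claim that $|G|\le R/t$.

If $\|q\theta\|>4\eta$ for $q=1,\dots,t$, then distinct elements of $G\cup\{0\}$ differ by more than $t$, and the claim follows.

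Otherwise $\xi=\|q\theta\|\le4\eta$ for some $q\le t$. Since $q$ divides $Q$ and $\theta\notin T_1$, we have $\xi>\omega/R$. As $m$ runs through one residue class modulo $q$, the points $m\theta$ can be lifted to a real arithmetic progression with step $\pm\xi$, spanning a length of at most $R\xi/q$. This progression meets at most $R\xi/q+2$ of the intervals $[z-2\eta,z+2\eta]$, $z\in\mathbb Z$. It has at most $4\eta/\xi+1\le8\eta/\xi$ terms in each. Summing over the classes,

$$|G|\le(R\xi+2q)\frac{8\eta}\xi\le8\eta R+\frac{16t\eta R}\omega\le\frac Rt,$$

which proves the claim.

Cut $\mathbb T$ into $\lceil R/\eta\rceil\le2^n$ arcs of length at most $\eta/R$. In each arc not contained in $T_1$, select a point outside $T_1$. Except with probability $4^nt^{-n/2}\le(2K)^{-n}$, each selected point $\theta$ has $\|a_i\theta\|>2\eta$ for at least $n/2$ indices $i$.

In that case every $\theta\notin T_1$ has $\|a_i\theta\|>\eta$ for at least $n/2$ indices, and so $|F(\theta)|\le\exp(-\pi^2\eta^2n/4)\le2^{-\delta n}$. Hence

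$$|I_2(a,b)|\le\frac{2H^2}R\,2^{-\delta n}\le\frac{2^{1-\delta n/2}}R\le\frac1{nR}.\qquad ∥$$

The main term comes from $T_1$. Let $p(a,b)$ be the fraction of all $x\in\{0,1\}^n$ that satisfy $ax\equiv b\pmod Q$, and put

$$g(a,b)=\frac1{\sigma\sqrt{2\pi}}\exp\left(-\frac{(b-s/2)^2}{2\sigma^2}\right).$$

**Proposition 6.** *If (8) holds, then $I_1(a,b)=Q\,p(a,b)\,g(a,b)+O(1/(nR))$ for all integers $b$.*

*Proof.* Let $|y|\le\omega/R$ and write $\Gamma(y)=\exp(-2\pi^2\sigma^2y^2)$, so that $|F(y)|\le\Gamma(y)$. For an integer $h$ we compare $F(h/Q+y)$ with $F(h/Q)F(y)$, factor by factor.

If $Q$ divides $a_ih$, the $i$-th factors of both products equal $f(a_iy)$. Suppose that there are $m$ other indices. For each of these, the factors $f(a_ih/Q+a_iy)$ and $f(a_ih/Q)f(a_iy)$ have modulus at most $\cos3\pi\omega$, and they differ by at most $2\pi R|y|$. Also $|f(a_iy)|\ge\cos\pi\omega$ for every $i$. Telescoping gives

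$$|F(h/Q+y)-F(h/Q)F(y)|\le\frac{m(\cos3\pi\omega)^{m-1}}{(\cos\pi\omega)^m}\,2\pi R|y|\,|F(y)|=O\big(R|y|\,\Gamma(y)\big).$$

The estimate is uniform in $m$ because $0<\cos3\pi\omega<\cos\pi\omega$. The integral of this error is $O(R/\sigma^2)$. Since $\sum_{h=0}^{Q-1}F(h/Q)e(-bh/Q)=Q\,p(a,b)$, we obtain

$$I_1(a,b)=Q\,p(a,b)\int_{|y|\le\omega/R}F(y)e(-by)\,dy+O(R/\sigma^2).$$

On this interval, the expansion of the logarithm of the cosine gives

$$F(y)e(-sy/2)=\prod_i\cos(\pi a_iy)=\Gamma(y)\exp(-\kappa(y)),\qquad 0\le\kappa(y)=O(R^2\sigma^2y^4).$$

Replacing the product by $\Gamma(y)$ changes the integral by $O(R^2/\sigma^3)$. Extending the integral to the real line then changes it by at most $(R/\omega)\int|y|\Gamma(y)\,dy=O(R/\sigma^2)$. The resulting integral equals $g(a,b)$. By (8), all the errors are $O(1/(nR))$. ∥

We can now state the main result.

**Theorem 1.** *For every $K\ge1$ there are integers $Q$, $C$ and $n_0$ such that, if $n\ge n_0$ and $1\le R\le2^n/n^C$, all but at most $(R/K)^n$ of the vectors $a\in\{1,\dots,R\}^n$ have the following properties.*

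*(i) For every integer $b$ with $|b|\le nR$,*

$$2^{-n}Z(a,b)=Q\,p(a,b)\,g(a,b)+O\big(1/(nR)\big),$$

*where the implied constant depends only on $K$.*

*(ii) An integer $b$ with $|b-s/2|\le R\sqrt n$ can be filled if and only if $ax\equiv b\pmod Q$ has a 0-1 solution.*

*(iii) Procedure 1 with $q=Q$ returns the optimal value of (KP).*

*Proof.* Propositions 4 and 5 exclude a fraction of at most $3(2K)^{-n}\le K^{-n}$ of the vectors. For the others, (i) follows from (7) and Propositions 4–6.

In (ii), necessity is clear. Suppose that the congruence is solvable. Then $p(a,b)\ge2^{1-Q}$ by Proposition 1(i). From (8) and $\sigma\le R\sqrt n/2$ we get

$$g(a,b)\ge\frac{\exp(-4t^2)}{2R\sqrt n}.$$

Also $|b|\le nR$, so (i) applies. For large $n$ its main term exceeds its error term, and $Z(a,b)>0$.

For (iii), the returned value $\hat b$ is an upper bound on the optimum and satisfies $|\hat b-s/2|\le Q\le R\sqrt n$. By (ii) it is attained. ∥

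Thus the optimal value can be computed in $O(n)$ arithmetic operations, with an error probability that falls at any prescribed exponential rate. Procedure 1 does not produce an optimal vector $x$. When $R$ is polynomial in $n$, dynamic programming finds one in polynomial time.

## 5. The Probability of Failure

Theorem 1 reduces the calculation of $P(n,R)$, to any exponential order, to a calculation with congruences. We carry it out for the first two orders. Let $\rho_q=\lfloor R/q\rfloor/R$ be the probability that a weight is divisible by $q$.

**Theorem 2.** *There is an absolute constant $C$ such that, as $n\to\infty$, uniformly for $4\le R\le2^n/n^C$,*

$$P(n,R)=\frac12\rho_2^n+\frac12\rho_3^n+\frac n2(1-\rho_3)\rho_3^{n-1}+O(n^24^{-n}).$$

*In particular $P(n,R)=(\frac12+o(1))\rho_2^n$. Given that $a_0$ cannot be filled, all the weights are even with probability tending to 1.*

*Proof.* Apply Theorem 1 with $K=8$. Let $E_q$ be the event that (2) is unsolvable for $b=a_0$. Each $E_q$ implies failure.

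Conversely, suppose that failure occurs and $a$ is not exceptional. Then $E_Q$ occurs. Let $q$ be the least divisor of $Q$ for which $E_q$ occurs. By Proposition 1(ii), all but at most $q-2$ weights are divisible by $q$. The cases $q\ge4$ thus have total probability at most

$$\sum_{q=4}^Q\binom n{q-2}q^{-(n-q+2)}=O(n^24^{-n}).$$

Hence $P(n,R)=\Pr(E_2\cup E_3)+O(n^24^{-n})$.

The event $E_2$ says that all weights are even and $s/2$ is odd. Its probability is $(\rho_2^n-\epsilon_2^n)/2$, where

$$\epsilon_2=\mathrm E\big[(-1)^{a_1/2}\,1_{2\mid a_1}\big],\qquad |\epsilon_2|\le1/R\le1/4.$$

The event $E_3$ requires that at most one weight is not divisible by 3. If all weights are divisible by 3, it occurs exactly when $s$ is odd.

Suppose that exactly one weight has a nonzero residue $c=\pm1$, so that the attainable residues are $0$ and $c$. If $s$ is even, then $2a_0\equiv c$, so $a_0\equiv-c$ and $E_3$ occurs. If $s$ is odd, then $2a_0\equiv c-1$, so $a_0\equiv0$ for $c=1$ and $a_0\equiv c$ for $c=-1$. In that case $E_3$ does not occur.

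Since $|\mathrm E[(-1)^{a_1}1_{3\mid a_1}]|\le1/R\le1/4$, the same parity calculation as for $E_2$ gives

$$\Pr(E_3)=\frac12\rho_3^n+\frac n2(1-\rho_3)\rho_3^{n-1}+O(n4^{-n}).$$

Finally $\Pr(E_2\cap E_3)\le n6^{1-n}$, which proves the formula. The last two assertions follow from $\rho_2\ge2/5$ and $\rho_3\le1/3$. ∥

When 6 divides $R$, this is formula (3).

Pisinger [13] has pointed out that the weights in a core problem need not be uniformly distributed. Theorem 1 is a counting statement, and tolerates considerable departures from uniformity. If no vector $a\in\{1,\dots,R\}^n$ has probability above $(\lambda/R)^n$, its conclusions fail with probability at most $(\lambda/K)^n$. No independence is needed.

In particular, consider the model of [1], with independent weights uniform on the $V$ integers between MIN and MAX.

**Corollary 1.** *Let $C$ be as in Theorem 2, and suppose that $V\ge8$ and $\mathrm{MAX}\le\min\{2V,\,2^n/n^C\}$. Let $\rho$ be the fraction of even numbers among the $V$ values. Then, as $n\to\infty$, the capacity $a_0$ cannot be filled with probability $(\frac12+o(1))\rho^n$.*

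*Proof.* Follow the proof of Theorem 2 with $R=\mathrm{MAX}$. The exceptional vectors have probability at most $4^{-n}$, whereas $\rho\ge(V-1)/(2V)\ge7/16$.

For $q\ge3$, the fraction of values divisible by $q$ is at most $(V+2)/(3V)\le\frac{20}{21}\rho$. These moduli therefore contribute $o(\rho^n)$. The event $E_2$ has probability $(\rho^n-\epsilon_2^n)/2$ with $|\epsilon_2|\le1/8$. ∥

With a smaller range of weights, capacities far from $s/2$ can be treated too. In the spirit of [1], we fix some of the variables and keep a subproblem whose capacity is central.

**Corollary 2.** *For every $K\ge1$ and $0<\alpha\le1$ there are $Q$, $C$ and $n_0$ with the following property. Let $n\ge n_0$, $m=\lceil\alpha n\rceil$ and $R\le2^m/m^C$. For all but at most $(R/K)^n$ vectors $a$, each integer $b$ with*

$$mR/2\le b\le s-mR/2$$

*can be filled if and only if $ax\equiv b\pmod Q$ has a 0-1 solution.*

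*Proof.* Apply Theorem 1, with $(2K)^{1/\alpha}$ in place of $K$, to each prefix $(a_1,\dots,a_\nu)$ with $m\le\nu\le n$. This is allowed because $2^\nu/\nu^C$ is increasing for large $\nu$. The fraction of vectors having an exceptional prefix is at most $n(2K)^{-n}\le K^{-n}$. Let $a$ have none.

By complementing the variables, we may assume that $b\le s/2$. Let $\nu$ be the largest index for which $s_\nu=a_1+\dots+a_\nu\le2b$. Then $\nu\ge m$ and $|b-s_\nu/2|\le R/2$.

If the congruence is solvable, take a solution with as few ones as possible after position $\nu$. There are fewer than $Q$ of them, because any $Q$ integers have a nonempty subfamily whose sum is divisible by $Q$. Subtract their weights from $b$, and call the result $b'$.

The congruence for $b'$ is solvable on the prefix, and $|b'-s_\nu/2|\le QR\le R\sqrt\nu$. By Theorem 1(ii) the prefix fills $b'$, and so $b$ can be filled. The converse is clear. ∥

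## 6. Exceptional Problems

The exceptional set in Theorem 1 cannot be removed by enlarging the fixed modulus. Let $n\ge Q$ be odd, let $R\ge2nQ$, and take all weights in the interval $(R-R/(2n),R]$. In any partition of the items, the side with more items is heavier by at least $R/2$, so $a_0$ cannot be filled. If the first $Q-1$ weights are congruent to 1 modulo $Q$, every congruence modulo $Q$ is nevertheless solvable. Such vectors form a fraction of at least $(2Q)^{-Q}(2n)^{-n}$ of all vectors.

The restriction on $R$ cannot be removed either. By the result of [2] quoted in section 1, Theorem 2 is false for every $C<1/2$. The value of $C$ supplied by our proof is very large, as are $Q$ and $n_0$, and we make no numerical claim for problems of practical size.

We have not determined the best exponent in Theorem 2. The expected number $\mu$ of solutions is of order $2^n/(R\sqrt n)$. A Poisson approximation would put the probability of an accidental failure near $\exp(-c\mu)$ for a constant $c$, and this falls below $2^{-n}$ when $\mu$ is a large multiple of $n$. This suggests that parity becomes the dominant cause of failure when $R$ is of order $2^n/n^{3/2}$, which we leave as a conjecture.
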